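# Time Localization of Faster-Than-Nyquist Signals over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blocks of sinc pulses sent at a fixed fraction $\rho<1$ of the Nyquist spacing in a time slot of length $n$. Gattami, Ringh and Karlsson showed that such signals need not be localized in their slot, and observed the effect numerically for binary symbols. We examine how far it can go. Unrestricted real symbols can spread the energy over a time of order $n^2$. We prove that no fixed finite alphabet allows this. Every signal keeps a fixed share of its energy in the slot, and for long blocks the largest possible share beyond distance $M\ge n$ is of order $n/M$.

The guard time needed to collect half of the energy is therefore at most proportional to $n$. The constant of proportionality, in the limit of long blocks, depends on the arithmetic of $q=2/\rho$. For binary symbols and large integers $q$, it lies between $cq$ and $Cq\log^2q$ when $q$ is prime, and is at least $\exp(q^{1/6})$ when $q$ is composite. For fixed $\rho$ and pulse amplitude modulation with a large peak $A$, it is $O(\log^2A)$ when $q$ is not an integer, and at least of order $\sqrt A$ when it is.

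## I. Introduction

### A. Background and previous work

Mazo [1] proposed sending binary symbols on sinc pulses spaced more closely than the Nyquist interval. This is known as faster-than-Nyquist (FTN) signaling. The minimum distance is unchanged down to the relative spacing $\rho\approx0.802$ [2].

Gattami, Ringh and Karlsson [3] pointed out that the duration of such a signal is unclear, since its energy may lie far from the pulse centers. They proved that, with real symbols and $\rho\to0$, pulses centered in a fixed slot approximate any finite-energy signal in the band. For fixed $\rho$ they gave numerical examples. In their binary example, with $\rho=0.9$ and 400 symbols, about 27% of the energy lies between the first and last pulse. This leaves open whether longer or better chosen binary blocks can drive that share to zero, and how far away they can put their energy.

Later analyses of finite FTN blocks concern coding rates [4], [5]. Kim [5] constrains the energy outside the slot on average over uncorrelated symbols, which does not control individual blocks. The sensitivity of superoscillating sinc sums to their coefficients is studied in [6].

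The closest mathematical results are of two kinds. First, the norm on a fixed arc of a nonzero polynomial with coefficients $0,\pm1$ has a lower bound independent of the degree [1], [7]. Second, a finitely valued sequence with a spectral gap is periodic. This goes back to Szegő and Helson, and Borichev, Sodin and Weiss [8] give an effective version. Neither compares the energy just outside a band with the energy inside it, which is what we need. We know of no earlier worst-case localization bound for finite alphabets that is uniform in the block length.

### B. Contribution

We prove a lower bound that limits the phenomenon of [3]. For each finite alphabet and each $\rho<1$, the share of energy in the slot is bounded away from zero over all blocks of all lengths. We also find the exact order of the worst-case tail for long blocks (Theorem 1).

We then show that the required guard time is governed by whether a periodic symbol pattern can have its lowest frequency exactly on the band edge. Theorem 2 gives upper bounds for pulse amplitude modulation. Theorem 3 constructs signals that nearly attain the binary bound when $2/\rho$ is a large prime, and that spread much further when $2/\rho$ is a large composite number.

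## II. Preliminaries and Properties of Finite Alphabets

Time is measured in Nyquist intervals, and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Throughout,
$$0<\rho<1,\qquad q=2/\rho,\qquad \alpha=\pi\rho=2\pi/q.$$
Positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise. An unmarked norm is the $L^2$ or $\ell^2$ norm.

We write $\hat f(\theta)=\int f(s)e^{-is\theta}ds$ and $\hat a(\theta)=\sum a_ke^{-ik\theta}$. The projections of $L^2(\mathbb R)$ onto positive and negative frequencies are $\Pi_+$ and $\Pi_-$. A polynomial $P=\sum p_jz^j$ acts as the filter $(Pa)_k=\sum p_ja_{k-j}$, and $\|P\|_1=\sum|p_j|$. Finally, $\Phi_j$ is the $j$th cyclotomic polynomial and $\varphi$ is Euler's function.

**Definition 1 (Block and signal).** An alphabet is a finite set $\mathcal A\subset\mathbb R$ with at least two elements. A block of length $m$ is a nonzero sequence with $a_k\in\mathcal A$ for $0\le k<m$ and $a_k=0$ otherwise. Its signal is
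$$X(t)=\sum_k a_k\operatorname{sinc}(t-\rho k),$$
and its slot is $[0,n]$, where $n=\rho m$.

In the proofs we rescale the slot to $[0,m]$ by setting
$$x_a(s)=\rho X(\rho s)=\frac1{2\pi}\int_{-\alpha}^{\alpha}\hat a(\theta)e^{is\theta}d\theta. \tag{1}$$
We call $[-\alpha,\alpha]$ the band. Put $E_\beta(a)=\frac1{2\pi}\int_{-\beta}^\beta|\hat a|^2$ and $E=E_\alpha(a)=\|x_a\|^2$.

**Definition 2 (Leakage and guard factor).** Let $\mu(X,\Omega)=\int_\Omega|X|^2/\|X\|^2$. The worst-case leakage is
$$\Lambda_m(M)=\max\big(1-\mu(X,[-M,n+M])\big),$$
taken over blocks of length $m$. The guard time $G_m$ is the least $M\ge0$ with $\Lambda_m(M)\le1/2$. The guard factor is $\Gamma=\limsup_{m\to\infty}G_m/n$.

For odd $A$, we write $\Gamma_A$ for the guard factor of the pulse amplitude modulation (PAM) alphabet $\{\pm1,\pm3,\dots,\pm A\}$. The binary case is $A=1$.

**Definition 3 (Tones).** A periodic sequence is a finite sum $b_k=\sum_\zeta\gamma(\zeta)\zeta^k$ over roots of unity. A root $\zeta=e^{i\omega}$, $-\pi<\omega\le\pi$, with $\gamma(\zeta)\ne0$ is a tone of frequency $\omega$ and amplitude $\gamma(\zeta)$. Its order is its order as a root of unity.

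We use three groups of known facts.

**Proposition 1 (Markov and Riesz inequalities).** For a polynomial $p$ of degree at most $r$ on an interval $I$,
$$\|p'\|_{L^\infty(I)}\le \frac{2r^2}{|I|}\|p\|_{L^\infty(I)},\qquad \|p'\|_{L^2(I)}\le \frac{Cr^2}{|I|}\|p\|_{L^2(I)}.$$
Also, $\|\Pi_+U\|_{L^j}\le Cj\|U\|_{L^j}$ for $2\le j<\infty$.

*Proof.* See [9], [10].

**Proposition 2 (Arithmetic facts).**

1. The logarithmic height of an algebraic number satisfies $h(\lambda^L)=Lh(\lambda)$. If $\lambda$ is a root of a nonzero $P\in\mathbb Z[z]$, then $h(\lambda)\le\log\|P\|_1$. If $\lambda\ne0$ has degree at most $d$ and is not a root of unity, then $h(\lambda)\ge c/d^2$.
2. If $\zeta$ has order $Q$, $j<Q$ and $j\nmid Q$, then $\Phi_j(\zeta)$ is an algebraic unit.
3. For $t\ge2$, we have $\vartheta(t):=\sum_{p\le t,\ p\text{ prime}}\log p\ge ct$ and $\operatorname{lcm}(1,\dots,\lfloor t\rfloor)\le e^{Ct}$.

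*Proof.* For 1, see [11]; the lower bound is a weak form of Dobrowolski's theorem. For 2, see [12]. Part 3 is Chebyshev's estimate.

**Proposition 3 (Covering maps).** Let $\Omega\subset\mathbb C$ be a bounded domain and $w\in\Omega$. The boundary values of a universal covering map from the unit disc onto $\Omega$ that sends $0$ to $w$ have the law of the exit point from $\Omega$ of Brownian motion started at $w$.

*Proof.* Both laws are harmonic measure; see [13].

The next two lemmas are an energy version of Szegő's prediction argument, as presented in [8].

**Lemma 1 (Prediction filter).** For each even $\ell\ge2$ there is a real monic polynomial $D$ of degree $\ell$, with $D(0)=1$, such that every finitely supported $a$ satisfies $Da=y+e$, where
$$\|y\|^2\le4\exp(\ell\alpha)E,\qquad \|e\|_\infty\le\varepsilon_\ell\|a\|_\infty,\qquad \varepsilon_\ell=4\ell^2\cos^{\ell-1}(\alpha/2).$$

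*Proof.* See the Appendix.

**Lemma 2 (Departures from periodicity cost energy).** There are $N\ge1$ and $C_0$, depending only on $\mathcal A$ and $\rho$, such that every block satisfies
$$\#\{k\in\mathbb Z:a_{k+N}\ne a_k\}\le C_0E. \tag{2}$$
In particular, $E\ge1/C_0$.

*Proof.* Let $\sigma$ be the least distance between points of $\mathcal A\cup\{0\}$. Choose $\ell$ in Lemma 1 so that $\|e\|_\infty\le\sigma/4$. Call $k$ bad if $|y_k|\ge\sigma/4$. There are at most $16\|y\|^2/\sigma^2$ bad indices.

At any other index $|(Da)_k|<\sigma/2$, so the preceding $\ell$ symbols determine $a_k$. Thus, away from bad indices, the word formed by the last $\ell$ symbols evolves by a fixed map $\tau$ on a set of $S=|\mathcal A\cup\{0\}|^\ell$ words. With $N=S!$ we have $\tau^{S+N}=\tau^S$. Hence $a_{k+N}=a_k$ unless $(k-S,k+N]$ contains a bad index. ∎

## III. Time Localization and Finite Alphabets

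For Nyquist signaling, Cauchy–Schwarz gives $|X(t)|^2\le\|X\|^2\sum_{0\le k<n}\operatorname{sinc}^2(t-k)$. The leakage is then at most $2n/(\pi^2M)$ for all real symbols. The classical polynomials that peak at an endpoint show that no bound of this order survives when $\rho<1$.

**Proposition 4 (Real symbols).** For each $m\ge4$ there are real symbols $a_0,\dots,a_{m-1}$ such that $\mu(X,\Omega)\le C_\rho|\Omega|/n^2$ for every interval $\Omega$.

*Proof.* Constants here depend on $\rho$. Let $j=\lfloor m/4\rfloor$. On the band define $\phi\in[0,\pi]$ by
$$1-\cos\phi=2\,\frac{\cos\theta-\cos\alpha}{1-\cos\alpha},$$
so that $\phi^2\asymp\alpha-|\theta|$. The function $\big(\sin(j\phi/2)/(j\sin(\phi/2))\big)^4$ is a polynomial of degree $2j-2$ in $\cos\theta$. It therefore equals $|\hat a(\theta)|$ on the band for some real symbols.

It is at most $\min\{1,Cm^{-4}(\alpha-|\theta|)^{-2}\}$, and at least $c$ when $\alpha-|\theta|\le c/m^2$. By (1), $\|x_a\|_\infty\le C/m^2$, while $E\ge c/m^2$. ∎

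In this example $\hat a$ grows very rapidly outside the band. We show that such growth is necessary, and that a finite alphabet cannot produce it.

**Definition 4 (Edge constant).** A number $K\ge3$ is an edge constant for $\mathcal A$ and $\rho$ if there is $\delta>0$ such that
$$E_{\alpha+\delta}(a)\le KE_\alpha(a)$$
for all blocks of all lengths.

**Proposition 5 (Edge constants give localization).** Let $K$ be an edge constant. Then, for all sufficiently large $m$ and all $M>0$,
$$\Lambda_m(M)\le\frac{Cn\log K}{M},$$
and so $\Gamma\le C\log K$. Moreover, the infimum of $\mu(X,[0,n])$ over all blocks of all lengths is positive.

*Proof.* See the Appendix.

The difficulty in finding an edge constant is a tone exactly on the band edge. Its envelope could conceivably have almost all of its spectrum on the outer side. The following lemma excludes this.

**Lemma 3 (Finitely valued functions have two-sided spectra).** Suppose that the values of $U\in L^2(\mathbb R)$ lie in the closed unit disc, and that distinct values are at least $\sigma$ apart, where $0<\sigma\le1$. Then
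$$\|U\|\le\exp(C\sigma^{-3})\,\|\Pi_-U\|.$$

*Proof.* There are $\nu\le9/\sigma^2$ nonzero values. Lagrange interpolation of $\bar w/w$ on them gives
$$|U|^2=\sum_{j=2}^{\nu+1}h_jU^j,\qquad \sum|h_j|\le\nu(2/\sigma)^\nu.$$
Let $f=\Pi_+U$. It lies in every Hardy space $H^p$ with $2\le p<\infty$, so $\int f^j=0$ for $j\ge2$. Also $\int|U|^{2j-2}\le\|U\|^2$. By Cauchy–Schwarz and Proposition 1,
$$\Big|\int U^j\Big|=\Big|\int(U^j-f^j)\Big|\le j\int|\Pi_-U|\big(|U|^{j-1}+|f|^{j-1}\big)\le(Cj)^j\|\Pi_-U\|\,\|U\|.$$
Summing over $j$ gives the claim with constant $\nu(2/\sigma)^\nu(C\nu)^{\nu+1}\le\exp(C\sigma^{-3})$. ∎

**Proposition 6 (Existence of an edge constant).** Every alphabet has an edge constant at every $\rho<1$.

*Proof.* Take any $N$ and $C_0$ satisfying (2), and let $A=\max_{v\in\mathcal A}|v|$. By Parseval,
$$\frac1{2\pi}\int_{-\pi}^\pi|1-e^{iN\theta}|^2|\hat a|^2\le4A^2C_0E.$$
If $e^{iN\alpha}\ne1$, the weight is bounded below near $\pm\alpha$, and we are done.

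Suppose that $e^{iN\alpha}=1$. Define the envelope
$$u_k=\frac1{NA}\sum_{j=k}^{k+N-1}a_je^{-i\alpha j},\qquad U(t)=u_{\lfloor t\rfloor}. \tag{3}$$
Its values lie in a finite subset of the unit disc that does not depend on the block. Let $\sigma\le1$ be a positive lower bound for their separation. We have
$$\hat u(\xi)=\frac{\hat a(\alpha+\xi)}{NA}\sum_{l=0}^{N-1}e^{il\xi},\qquad |\hat U(\xi)|=\frac{|(1-e^{-i\xi})\hat u(\xi)|}{|\xi|}.$$
On $[-\alpha,0]$ this gives $|\hat U(\xi)|\le|\hat a(\alpha+\xi)|/A$. For $\xi<-\alpha$, note that the last numerator is $2\pi$-periodic, with mean square
$$\sum_k|u_{k+1}-u_k|^2=(NA)^{-2}\sum_k|a_{k+N}-a_k|^2\le4C_0E.$$
Hence $\|\Pi_-U\|^2\le(A^{-2}+Cq^2C_0)E$, and Lemma 3 bounds $\|u\|=\|U\|$.

Finally, $|\hat a(\alpha+\xi)|\le\frac\pi2A|\hat u(\xi)|$ for $|\xi|\le\pi/N$, and $|\hat a|$ is even. Therefore
$$K=\exp(C\sigma^{-3})\,(1+q^2A^2C_0) \tag{4}$$
is an edge constant. ∎

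**Theorem 1 (Time localization for finite alphabets).** Fix an alphabet and $\rho<1$. There are $c,C>0$, depending only on these, such that:

1. $\mu(X,[0,n])\ge c$ for every block of every length;
2. $\Lambda_m(M)\le Cn/M$ for all $m$ and all $M>0$;
3. $\Lambda_m(M)\ge cn/M$ for all sufficiently large $m$ and all $M\ge n$.

*Proof.* Propositions 5 and 6 give part 1, and part 2 for large $m$. The finitely many remaining signals are each $O(1/|t|)$.

For part 3, take two letters $u\pm v$ with $v>0$. Put $a_k=u+v$ if $\cos\alpha k\ge0$, and $a_k=u-v$ otherwise. Then $\operatorname{Re}\hat a(\alpha)\ge vm/2-O(1)$ and $E\le Cm$. For $s\ge2m$,
$$\pi x_a(s)=\sum_k a_k\frac{\sin\alpha(s-k)}{s-k}=\frac{\operatorname{Im}(e^{i\alpha s}\hat a(\alpha))}{s}+O(m^2/s^2).$$
Thus $\int_S^\infty|x_a|^2\ge cm^2/S$ for $S\ge Cm$. This proves part 3 for $M\ge Cn$, and monotonicity of $\Lambda_m$ covers the rest. ∎

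Parts 1 and 2 extend to complex alphabets by treating real and imaginary parts separately.

## IV. Guard Time and the Arithmetic of the Rate

We now make the edge constant explicit for PAM. Let $p$ be an integer nearest to $q$. Put $\mathcal J=\{1,\dots,\lfloor3q/2\rfloor\}$, except that $p$ is removed when $A=1$ and $p$ is an odd prime. Define
$$R(z)=\prod_{j\in\mathcal J}(1-z^j),\qquad N=\operatorname{lcm}(1,\dots,\lfloor3q/2\rfloor).$$
Call a quantity *tame* if it is at most $\exp(Cq\log^2(qA))$.

**Lemma 4 (Local structure of PAM blocks).** There is a tame integer $L\ge\max(N,\deg R)$ with the following property. Call $k\in\mathbb Z$ regular if the block agrees on $[k-L,k+L]$ with a periodic sequence whose tones all have orders in $\mathcal J$. Then, for every PAM block, the number of irregular indices is at most a tame multiple of $E$.

*Proof.* See the Appendix.

**Theorem 2 (Upper bounds on the guard factor).** Let $q>2$ and let $A\ge1$ be odd. For $A\ge3$, let $\Delta$ be the distance from $q$ to the integers. For $A=1$, let it be the distance to the integers that are not odd primes.

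1. If $\Delta>0$, then $\Gamma_A\le C\big(q\log^2(qA)+\log(1/\Delta)\big)$.
2. If $q$ is an integer, then $\Gamma_A\le(e^qA)^{Cq}$.

*Proof.* The sequence $Ra$ vanishes at regular indices and is bounded by $2^{3q/2}A$. By Lemma 4, $\int_{-\pi}^\pi|R(e^{-i\theta})\hat a(\theta)|^2d\theta$ is at most a tame multiple of $E$.

Now $|1-e^{ij\alpha}|\ge4\operatorname{dist}(j,q\mathbb Z)/q$. For $j\in\mathcal J$, this distance is at least $1/2$ if $j\ne p$, and at least $\Delta$ if $j=p$. Since $\Delta\le1$,
$$|R(e^{\pm i\alpha})|\ge\Delta q^{-3q/2}.$$
By continuity, half of this bound holds near $\pm\alpha$. So a tame multiple of $\Delta^{-2}$ is an edge constant, and Proposition 5 gives part 1.

For part 2, $a_{k+N}=a_k$ at regular indices, so (2) holds with tame $C_0$. Also $e^{iN\alpha}=1$. The numbers $NAu_k$ in (3) lie in $\mathbb Z[e^{i\alpha}]$, and all their conjugates have modulus at most $NA$. A nonzero difference of two of them has field norm of modulus at least one, so we may take $\sigma=(2NA)^{-q}$. Apply (4), the bound $N\le e^{Cq}$, and Proposition 5. ∎

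## V. Signals That Leave Their Slot

### A. A target signal

We construct blocks that imitate a weak, widely spread signal at the band edge.

**Lemma 5 (Envelope).** For each $\kappa\ge1$ there is a continuous $f$, supported in $[0,1]$ and with $|f|\le1/4$, such that $g=\Pi_-f$ satisfies
$$\|g\|\ge e^{-C\kappa},\qquad \|g\|_\infty^2\le\frac C\kappa\|g\|^2.$$

**Lemma 6 (Modulated tones).** Let $U$ be piecewise continuous and supported in $[0,1]$. Let $v_k=U(k/m)e^{i\omega k}$ for $0\le k<m$, and $v_k=0$ otherwise. As $m\to\infty$, with errors measured in $L^2(\mathbb R)$,
$$x_v(s)=\begin{cases}e^{i\alpha s}(\Pi_-U)(s/m)+o(\sqrt m),&\omega=\alpha,\\ o(\sqrt m),&\alpha<|\omega|\le\pi.\end{cases}$$

Both lemmas are proved in the Appendix.

The target is $x^*(s)=2\operatorname{Re}(e^{i\alpha s}g(s/m))$. By the Riemann–Lebesgue lemma, $\|x^*\|^2=(2+o(1))m\|g\|^2$. Suppose that, for some $\lambda>0$ and all large $m$, there is a block with
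$$\|\lambda x_a-x^*\|\le\tfrac1{10}\sqrt m\,\|g\|. \tag{5}$$
Then $\|\lambda x_a\|\ge\sqrt m\|g\|$ for large $m$. On any interval of length $c\kappa m$, with $c$ small, Lemma 5 bounds the norm of $\lambda x_a$ by $\frac15\sqrt m\|g\|$. Thus no interval of length $c\kappa n$, wherever it is placed, holds more than $1/25$ of the energy of $X$. In particular, (5) implies
$$1+2\Gamma\ge c\kappa. \tag{6}$$

### B. Silent patterns

**Definition 5 (Silent pattern).** A silent pattern is a periodic $\mathcal A$-valued sequence with no tone of frequency in $(-\alpha,\alpha)$. Its edge amplitude is $\gamma(e^{i\alpha})$.

By switching between silent patterns, we can realize any step function of edge amplitudes as an envelope. The positive-frequency part of that envelope falls outside the band. We use this freedom to steer the envelope extremely close to the available amplitudes.

Call a set $\varepsilon$-dense if every point of the closed unit disc is within $\varepsilon$ of it.

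**Proposition 7 (Dense edge amplitudes force long guards).** Suppose that, after multiplication by some $\lambda>0$, the edge amplitudes of finitely many silent patterns form an $\varepsilon$-dense set $F$. If $\varepsilon$ is smaller than an absolute constant, then $\Gamma\ge c\varepsilon^{-1/2}$.

*Proof.* Let $\eta=\exp(-\varepsilon^{-1/2})$. We first claim that for each $|w|\le1/2$ there is a polynomial $h$ with $h(0)=w$ and
$$\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{dist}(h(e^{i\phi}),F)^2d\phi\le\exp(-c\varepsilon^{-1/2}). \tag{7}$$
If $\operatorname{dist}(w,F)\le\eta$, take $h\equiv w$. Otherwise, let $\Omega$ be the component containing $w$ of $\{|z|<1:\operatorname{dist}(z,F)>\eta\}$.

Run Brownian motion from $w$ in stages. In each stage, choose $v\in F$ within $\varepsilon$ of the current point, and wait for the path to leave the annulus $\eta<|z-v|<2\varepsilon$. It leaves through the inner circle with probability at least
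$$\frac{\log2}{\log(2\varepsilon/\eta)}\ge\sqrt\varepsilon\log2.$$
It moves at most $3\varepsilon$ during a stage. To exit $\Omega$ on the unit circle it must therefore survive $\lfloor1/(7\varepsilon)\rfloor$ stages, which has probability at most $\exp(-c\varepsilon^{-1/2})$.

Exit points on the unit circle are within $\varepsilon$ of $F$, and all others are within $\eta$. By Proposition 3, the covering map of $\Omega$ satisfies (7). So does a sufficiently long Taylor polynomial, after decreasing $c$.

Now take $f$ from Lemma 5. Approximate it in $L^2$ by a step function $\sum_lw_l\mathbf 1_{I_l}$, where the intervals $I_l$ partition $[0,1)$ and $|w_l|\le1/2$. With $h_l$ the polynomial for $w_l$, put
$$V_\nu(t)=\sum_l\mathbf 1_{I_l}(t)\,h_l(e^{i\nu t}).$$
As $\nu\to\infty$, we have $\|\Pi_-(\mathbf 1_{I_l}e^{ij\nu t})\|\to0$ for each $j\ge1$. Hence $\Pi_-V_\nu\to\Pi_-\sum w_l\mathbf 1_{I_l}$. Also, $\int_0^1\operatorname{dist}(V_\nu,F)^2$ tends to an average of the integrals (7).

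Fix a large $\nu$, approximate $V_\nu$ uniformly by a step function, and round its values to $F$. This gives a step function $U:[0,1)\to F$, extended by zero, with
$$\|\Pi_-U-g\|\le\exp(-c\varepsilon^{-1/2}). \tag{8}$$

Assign one silent pattern to each point of $F$. Let $a_k$ be the $k$th symbol of the pattern assigned to $U(k/m)$. Then
$$\lambda a_k=\sum_\omega U_\omega(k/m)e^{i\omega k},$$
a finite sum over $\alpha\le|\omega|\le\pi$. The $U_\omega$ are step functions independent of $m$, with $U_\alpha=U$ and $U_{-\alpha}=\bar U$. By Lemma 6 and (8), condition (5) holds with $\kappa$ a small constant times $\varepsilon^{-1/2}$. Now use (6). ∎

**Lemma 7 (Binary patterns for composite $q$).** If $q$ is a sufficiently large composite integer, there are finitely many binary silent patterns whose edge amplitudes, multiplied by $q$, are $\exp(-q^{0.18})$-dense.

*Proof.* See the Appendix.

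**Theorem 3 (Lower bounds on the guard factor).** There is an absolute constant $q_0$ such that:

1. $\Gamma_1\ge cq$ for every real $q\ge q_0$;
2. $\Gamma_1\ge\exp(q^{1/6})$ for every composite integer $q\ge q_0$;
3. for each integer $q\ge3$, $\Gamma_A\ge c_q\sqrt A$ for all sufficiently large odd $A$.

*Proof.* Part 1 is proved in the Appendix. Part 2 follows from Proposition 7 and Lemma 7.

For part 3, let $\delta_j$ be the indicator of the residue $j$ modulo $q$. For integers $|u|,|v|\le(A-1)/4$, the sequence
$$b_k=(-1)^k+2u(\delta_0-\delta_1)(k)+2v(\delta_1-\delta_2)(k)$$
is a silent PAM pattern. Its edge amplitude is $\frac2q(1-\zeta)(u+v\zeta)$, where $\zeta=e^{-i\alpha}$ is not real. After rescaling, these lattice points are $C_q/A$-dense. Apply Proposition 7. ∎

### C. Examples: binary and multilevel signaling

For binary symbols and large integers $q=2/\rho$, Theorems 2 and 3 give
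$$\begin{aligned}cq&\le\Gamma_1\le Cq\log^2q&&\text{if $q$ is prime},\\ \exp(q^{1/6})&\le\Gamma_1\le\exp(Cq^2)&&\text{if $q$ is composite}.\end{aligned}$$
In particular, the guard factor is not monotone in the signaling rate.

With large constellations the distinction appears at moderate rates. At $\rho=0.802$ or $\rho=0.6$ we have $\Gamma_A=O(\log^2A)$. At $\rho=2/3$ or $\rho=1/2$, $\Gamma_A$ lies between two positive powers of $A$.

## VI. Conclusions

At a fixed rate, the loss of localization found in [3] grows without bound for real symbols and stays bounded for every fixed finite alphabet. No choice of long binary blocks drives the share in the slot to zero. The worst-case tail has the same order in $n$ and $M$ as the bound for Nyquist signaling. The constants, however, become large when silent patterns supply a dense set of amplitudes on the band edge.

The results concern exact sinc pulses and worst-case blocks, and the guard factor is a limit over long blocks. We have not obtained numerically useful constants. For prime $q$ the binary bounds differ by a factor of order $\log^2q$, and for composite $q$ the true growth of $\log\Gamma_1$ remains open.

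## Appendix

### A. Proof of Lemma 1

We use the Dolph–Chebyshev window. Let $\beta=\cos(\alpha/2)$, let $T_\ell$ be the Chebyshev polynomial, and set
$$\psi(\theta)=2\beta^\ell T_\ell\big(\cos(\theta/2)/\beta\big),\qquad D(e^{-i\theta})=e^{-i\ell\theta/2}\psi(\theta).$$
Since $T_\ell$ is even with leading coefficient $2^{\ell-1}$, $D$ is a real polynomial of degree $\ell$ with both extreme coefficients equal to one.

Let $\psi_0=\min(\psi,2\beta^\ell)$. It is constant on the band and equals $\psi$ elsewhere in $[-\pi,\pi]$. Hence $|\psi_0|\le2\beta^\ell$ and $|\psi_0'|\le\ell^2\beta^{\ell-1}$. By Cauchy–Schwarz, the absolute sum of its Fourier coefficients is at most $\|\psi_0\|_\infty+2\|\psi_0'\|_\infty\le\varepsilon_\ell$.

The difference $\psi-\psi_0$ is supported in the band and is bounded by
$$\psi(0)\le2(1+\sin(\alpha/2))^\ell\le2\exp(\ell\alpha/2).$$
The two parts of $\psi$ give $e$ and $y$, respectively. ∎

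### B. Proof of Proposition 5

Choose a smooth $0\le\chi\le1$ that equals one on the band and is supported in $[-\alpha-\delta,\alpha+\delta]$. Define $b\in L^2(\mathbb R)$ by $\hat b=\chi\hat a$. Then
$$\|b\|^2\le KE,\qquad |b(s)|\le C_j\big(1+\operatorname{dist}(s,[0,m])\big)^{-j} \tag{9}$$
for every $j$, where $C_j$ depends only on $j$, $\chi$ and $\mathcal A$. Recall also that $E\ge1/C_0$.

*A derivative bound.* Let $r=\lceil\log K\rceil$, and write $\|\cdot\|_B$ for the norm of $L^2([-\alpha,\alpha],d\theta/2\pi)$. By (9), for large $m$,
$$\|\hat a^{(r)}\|_B^2\le\int s^{2r}|b(s)|^2ds\le2K(2m)^{2r}E.$$
Divide the band into equal intervals $I$ of length $h\in[r/(40m),r/(20m)]$. On each, subtract from $\hat a$ its Taylor polynomial of degree $r-1$ at the left endpoint. By Young's inequality, the remainder has $L^2(I)$ norm at most $h^r\|\hat a^{(r)}\|_{L^2(I)}/r!$, and its derivative has norm at most $r/h$ times this bound.

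Apply Proposition 1 to the Taylor polynomials and sum the squares over $I$. This gives
$$\|\hat a'\|_B\le\frac{Cr^2}h\Big(1+\sqrt{2K}\,\frac{(2mh)^r}{r!}\Big)\sqrt E\le Crm\sqrt E,$$
because $(2mh)^r/r!\le(e/10)^r\le1/K$. It follows, for large $m$, that
$$\max_{|\theta|\le\alpha}|\hat a(\theta)|^2\le\frac\pi\alpha E+4\pi\sqrt E\,\|\hat a'\|_B\le CrmE.$$

*The tail.* Since $\hat x_a=\hat a\mathbf 1_{[-\alpha,\alpha]}$, Plancherel's theorem gives, for $0\le\tau\le1/(rm)$,
$$\int|e^{-i\tau s}-1|^2|x_a(s)|^2ds\le\tau^2\|\hat a'\|_B^2+\frac\tau\pi\max_{|\theta|\le\alpha}|\hat a|^2\le C\tau rmE.$$
For $|s|\ge S$, the average of $|e^{-i\tau s}-1|^2$ over $\tau\in[0,2/S]$ is at least one. Therefore
$$\int_{|s|>S}|x_a|^2\le CrmE/S$$
when $S\ge2rm$. For smaller $S$ the bound is trivial. Taking $S=M/\rho$ proves the first claim.

*The slot.* Now let $m\ge1$ be arbitrary. By (9), there is $S_0$, independent of the block and its length, such that $b$ has norm at most $\sqrt E/2$ outside $[-S_0,m+S_0]$. Since $E=\int x_a\bar b$, Cauchy–Schwarz gives
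$$\int_{-S_0}^{m+S_0}|x_a|^2\ge\frac E{4K}. \tag{10}$$
There is a constant $C'$, depending on $S_0$, $K$ and $\alpha$, such that every $x\in L^2$ with spectrum in the band satisfies
$$\int_{-S_0}^0|x|^2\le\frac{\|x\|^2}{16K}+C'\int_0^1|x|^2.$$
Otherwise, a sequence of normalized counterexamples would have a subsequence converging locally uniformly to an entire function. That function would vanish on $[0,1]$ but not on $[-S_0,0]$, which is impossible.

Apply this inequality at both ends of the slot. With (10) it gives $(1+2C')\int_0^m|x_a|^2\ge E/(8K)$. ∎

### C. Proof of Lemma 4

*Step 1: an integer filter.* We use Minkowski's theorem in the manner of Hilbert and Fekete. Let $\ell=2\lceil C_1q^2\log(qA)\rceil$ and $d=2\ell$. Since $\cos(\alpha/2)\le e^{-\alpha^2/8}$, a large absolute $C_1$ ensures $4\ell^2A^2\varepsilon_\ell\le1/4$.

With $D$ from Lemma 1, write each polynomial of degree less than $d$ as $P=VD+W$, where $\deg V,\deg W<\ell$. This change of coordinates preserves volume, since $D$ is monic. By Minkowski's theorem there is a nonzero $P\in\mathbb Z[z]$ for which the coefficients of $V$ have modulus at most $4\ell A$, and those of $W$ at most $1/(4\ell A)$. Then
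$$Pa=Vy+(Ve+Wa),\qquad \|Ve+Wa\|_\infty\le1/2.$$
The sequence $Pa$ is integer valued, so $|(Vy)_k|\ge1/2$ wherever $(Pa)_k\ne0$. Hence
$$\#\operatorname{supp}Pa\le16\|V\|_1^2\exp(\ell\alpha)E,$$
which is a tame multiple of $E$. Dividing by a power of $z$, we may assume $P(0)\ne0$.

*Step 2: periodicity.* We impose finitely many tame lower bounds on $L$, starting with $L\ge\max(2d,N,\deg R)$. Suppose that $Pa=0$ on $[k-2L,k+2L]$, and translate so that $k=0$. Let $b$ be the two-sided solution of $Pb=0$ that agrees with $a$ on this interval. If $b=0$, the index is regular.

Otherwise, let $r<d$ be the order of the minimal rational recurrence of $b$. Its characteristic roots are nonzero. The first $r$ shifts of $b$ form a basis of its solution space, and a solution is determined by $r$ consecutive values. Put $H_j=(b_{j+u+v})_{0\le u,v<r}$. Then $H_0$ is invertible, and $H_0^{-1}H_L$ represents the shift by $L$.

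For each characteristic root $\lambda$, the number $\lambda^L$ is thus a root of $\det(zH_0-H_L)$. This is a nonzero integer polynomial with $\|\cdot\|_1\le r!(2A)^r$. By Proposition 2,
$$h(\lambda)\le d\log(2dA)/L.$$
A sufficiently large tame $L$ therefore forces every $\lambda$ to be a root of unity.

Let $Q_1,\dots,Q_s$ be the distinct orders of these roots. Then $\sum\varphi(Q_i)\le d$. The elementary bound $\varphi(Q)\ge Q/(1+\log_2Q)$ gives $Q_i\le d^2$ and
$$s^2/2\le\sum Q_i\le Cd\log d.$$
Hence $s\le Cq\log(qA)$, and $N_b=\prod Q_i\le d^{2s}$ has a tame bound independent of $b$ and $L$.

On each residue class modulo $N_b$, the sequence $b$ is a polynomial of degree less than $d$. Take $L\ge(2A+1)dN_b$. This polynomial then takes one of the values $-A,\dots,A$ at least $d$ times, so it is constant. Thus $b$ is periodic, integer valued and bounded by $A$, and its tones have orders at most $d^2$.

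Moreover, $b$ has no zero entry. Indeed, it agrees with $a$ over two full periods, and the support of $a$ is an interval.

*Step 3: a tone inside the band.* Suppose that $b$ has a tone whose order is not in $\mathcal J$. We claim that it has a tone with $|\omega|\le2\alpha/3$ and amplitude of modulus at least $\eta$, where $1/\eta$ is tame and independent of $b$ and $L$. Let $Q$ be the largest order of a tone.

First let $Q>3q/2$. We examine the poles at roots of order $Q$, as in the Mirsky–Newman argument for covering congruences. We have
$$\sum_{k\ge0}b_kz^k=\sum_\zeta\frac{\gamma(\zeta)}{1-\zeta z}=\frac{B(z)}{(z^Q-1)\Psi(z)},\qquad \Psi=\prod_{j<Q,\ j\nmid Q}\Phi_j,$$
with $B\in\mathbb Z[z]$. For $\zeta$ of order $Q$, this gives $Q\gamma(\zeta)=-B(\zeta^{-1})/\Psi(\zeta^{-1})$. By Proposition 2 these numbers are algebraic integers. They are conjugate and nonzero, so their product has modulus at least one.

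Let $\nu$ count the integers coprime to $Q$ in $[1,t]$, where $t=2Q/(3q)>1$. Each gives a tone with $0<\omega\le2\alpha/3$. Since all amplitudes are bounded by $A$, one of these tones has amplitude of modulus at least $(QA)^{-Q/\nu}$.

We have $\nu\ge1$, and counting primes gives $\nu\log Q\ge\vartheta(t)-\log Q$. Hence $\nu\ge ct/\log Q$, so $Q/\nu\le Cq\log Q$. Since $Q\le d^2$, the claim follows.

Now let $Q\le3q/2$. Then $A=1$, $p$ is an odd prime, and $b$ has a tone of order $p$. Since $2p>3q/2$, all other orders are coprime to $p$. So $b=u+v$ with $u,v$ real, where $u$ is nonconstant with period $p$ and $v$ has a period coprime to $p$.

By the Chinese remainder theorem, $b$ takes every sum of a value of $u$ and a value of $v$. If $v$ were nonconstant, there would be at least three such sums. As $b$ takes only the values $\pm1$, it must have the odd period $p$. Its mean therefore satisfies $|\gamma(1)|\ge1/p$, which proves the claim.

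*Step 4: counting.* Let $\varepsilon=d^{-4}\le\alpha/3$. The Fejér window $w$ with $\hat w(\theta)=\max(0,1-|\theta|/\varepsilon)$ on $[-\pi,\pi]$ satisfies $\sum_{|j|>L}|w_j|\le2/(\varepsilon L)$.

There are at most $d^4$ roots of unity $e^{i\omega}$ of order at most $d^2$, and their frequencies are more than $\varepsilon$ apart. For those with $|\omega|\le2\alpha/3$, let $y^\omega$ be the convolution of $a$ with $(w_je^{i\omega j})$. This filter is supported in the band, so $\|y^\omega\|^2\le E$. Applied to $b$, it extracts exactly the tone of frequency $\omega$.

Take $L\ge8A/(\varepsilon\eta)$. By Steps 2 and 3, an irregular index $k$ is either within $2L$ of $\operatorname{supp}Pa$, or satisfies
$$|y_k^\omega|\ge\eta-\frac{4A}{\varepsilon L}\ge\frac\eta2$$
for some $\omega$. The number of irregular indices is thus at most $(4L+1)\,\#\operatorname{supp}Pa+4d^4\eta^{-2}E$. ∎

### D. Proof of Lemma 5

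We use the fourth power of a shifted Kaiser window spectrum,
$$S(\xi)=\Big(\frac{\sin w}w\Big)^4,\qquad w^2=\xi(\xi-2\kappa).$$
It is entire, of exponential type at most 4, and $0\le S\le e^{4\kappa}$ on $[0,2\kappa]$.

At distance $t$ from this interval, $w^2=t(t+2\kappa)$. So there $0\le S\le\min\{1,(2\kappa t)^{-2}\}$, and $S\ge\sin^41>1/2$ when $t\le1/(3\kappa)$. Therefore
$$\int_{-\infty}^0S\le\frac1\kappa,\qquad \int_{-\infty}^0S^2\ge\frac1{12\kappa}.$$
By the Paley–Wiener theorem, the inverse transform $\check S$ is supported in $[-4,4]$. It is continuous and bounded by $e^{5\kappa}$. Take $f(t)=\frac14e^{-5\kappa}\check S(8t-4)$. The two integrals give $\|g\|_\infty\le Ce^{-5\kappa}/\kappa$ and $\|g\|\ge ce^{-5\kappa}/\sqrt\kappa$. ∎

### E. Proof of Lemma 6

The functions $m^{-1}\hat v(\omega+\xi/m)\mathbf 1_{|\xi|\le\pi m}$ are Riemann sums that converge pointwise to $\hat U(\xi)$. Their squared norms are $\frac{2\pi}m\sum_{0\le k<m}|U(k/m)|^2$, which tend to $\|\hat U\|^2$. Hence they converge in $L^2$.

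Thus, on the period centered at $\omega$, we have $\hat v(\theta)=m\hat U(m(\theta-\omega))$ up to an error of norm $o(\sqrt m)$. The right side has norm $o(\sqrt m)$ outside any fixed neighborhood of $\omega$. Restricting to the band and using (1) gives both cases. ∎

### F. Proof of Lemma 7

All $o(\cdot)$ terms refer to $q\to\infty$ and are uniform. Put $\zeta=e^{-i\alpha}$.

*Step 1: parity.* If $q$ is even, let $Z=\emptyset$. If $q$ is odd, let $s$ be its largest proper divisor, so that $\sqrt q\le s\le q/3$. Let $Z\subset\mathbb Z/q\mathbb Z$ consist of the multiples of $s$, and set $b_{js}=(-1)^j$ for $j\in\mathbb Z$. This part of the sequence has mean zero and period $2s<q$, so it has no tone in the closed band.

In both cases $|Z|\le\sqrt q$ and $q-|Z|$ is even. Choose signs with sum zero on the residues outside $Z$, and repeat them with period $q$. The result is a silent pattern with
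$$q\gamma(e^{i\alpha})=\sum_{j\notin Z}b_j\zeta^j. \tag{11}$$

*Step 2: short sums of prescribed size.* Let $r=\lfloor q^{0.19}\rfloor$ and $d=\lfloor q^{0.39}\rfloor$. We start with the pigeonhole argument of Bloch and Pólya [14]. Since $(d^r+1)^r<2^d$, two distinct subsets of $\{0,\dots,d-1\}$ have equal power sums of orders $0,\dots,r-1$.

Their difference gives a nonzero $B(z)=\sum_{l<d}\beta_lz^l$, with $\beta_l\in\{0,\pm1\}$ and $B(1)=0$. By Taylor's theorem,
$$|B(e^{i\phi})|\le\frac{d(d|\phi|)^r}{r!}\le de^{-r}\qquad\text{for }|\phi|\le\frac r{e^2d}.$$
By Parseval, $|B(e^{i\phi})|\ge1$ somewhere on $[0,\pi]$.

Given $\lambda\in(de^{-r},1]$, let $\phi_*$ be the first positive angle where $|B(e^{i\phi})|=\lambda$. Then $\phi_*>r/(e^2d)$. The function $|B(e^{i\phi})|^2$ is a polynomial of degree less than $d$ in $\cos\phi$. Markov's inequality on $[\cos\phi_*,1]$ bounds its $\phi$-derivative on $[0,\phi_*]$ by
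$$\pi^2d^2\lambda^2/\phi_*=O(d^3\lambda^2/r)=o(q\lambda^2).$$
So both of the two largest integers $t$ with $t\alpha\le\phi_*$ satisfy $|B(\zeta^t)|=(1+o(1))\lambda$.

For one of them, $\zeta^t$ has order at least $d$. Otherwise $1/q$ would be a difference of two fractions with denominators below $d$, which is impossible since $d^2<q$. Fix this $t$.

For any shift $j$, the residues $j+tl$, $0\le l<d$, are distinct. Place the sign $\beta_l$ at $j+tl$ whenever $\beta_l\ne0$, and call the result a group. Its signs sum to zero, and it contributes $\zeta^jB(\zeta^t)$ to (11). Reversing all its signs negates the contribution.

*Step 3: disjoint groups.* Let $\lambda_k=(3/4)^k$ for $0\le k\le r$. These numbers exceed $de^{-r}$. For each $k$ we place two groups, with contributions $(1+o(1))\lambda_k$ and $(i+o(1))\lambda_k$.

The groups can be made disjoint from each other and from $Z$. At any stage $O(rd+\sqrt q)$ residues are occupied, so only $O(d(rd+\sqrt q))=o(q)$ shifts cause a collision. An available shift therefore gives any prescribed argument up to $o(1)$.

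An even number of residues remain. Pair them in increasing order, and give opposite signs to the members of each pair $(j,j')$. Each gap $j'-j$ is $o(q)$ and the gaps sum to at most $q$, so $\sum|\zeta^j-\zeta^{j'}|^2=o(1)$. Averaging over the orientations of the pairs shows that some choice has total contribution $w_0$ with $|w_0|\le1$. Fix that choice.

*Step 4: approximation.* Given $|z|\le1$, start with the residual $z-w_0$. Its real and imaginary parts have modulus at most $2\lambda_0$.

If both parts are bounded by $2\lambda_k$, we can orient the two groups at level $k$ so that, after subtracting their contributions, both are bounded by $(1+o(1))\lambda_k\le2\lambda_{k+1}$. After level $r$, the sum (11) is within $3(3/4)^{r+1}\le\exp(-q^{0.18})$ of $z$. ∎

### G. Proof of Theorem 3, part 1

We use Güntürk's sigma-delta scheme [15] and include the estimates we need. Let $r=\lfloor1/(16e^2\alpha)\rfloor$, which is of order $q$. For $0\le j<r$, put
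$$n_j=1+16j^2,\qquad h_j=\prod_{l\ne j}\frac{n_l}{n_l-n_j},\qquad H(z)=\sum_jh_jz^{n_j}.$$
We have $\prod_{l\ge1}(1+1/(16l^2))\le e^{\pi^2/96}$, and for $j\ge1$,
$$\prod_{1\le l<r,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2((r-1)!)^2}{(r-1-j)!\,(r-1+j)!}\le2.$$
Hence $\|H\|_1\le e^{\pi^2/96}(1+\pi^2/48)<3/2$.

The weights $h_j$ extrapolate polynomials of degree less than $r$ exactly to the origin. By Taylor's theorem, for $|\theta|\le\alpha$,
$$|1-H(e^{-i\theta})|\le\tfrac32\frac{(16r^2\alpha)^r}{r!}\le\tfrac32e^{-r}.$$

Take $f$ from Lemma 5, and let $v_k=2\operatorname{Re}(f(k/m)e^{i\alpha k})$, so that $|v_k|\le1/2$. For $0\le k<m$ define
$$t_k=v_k+(Hu)_k,\qquad a_k=\operatorname{sgn}t_k,\qquad u_k=t_k-a_k,$$
with $\operatorname{sgn}0=1$ and all sequences zero elsewhere. By induction, $|t_k|\le2$ and $|u_k|\le1$.

Also $v-a=(1-H)u$, apart from at most $16r^2$ bounded terms after the end of the block. By Lemma 6,
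$$\|x_a-x^*\|\le\big(\tfrac32e^{-r}+o(1)\big)\sqrt m.$$
So (5) holds with $\lambda=1$ and $\kappa=cr$. For large $q$, (6) gives $\Gamma_1\ge cq$. ∎
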